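# Point Identification in Confounded MDPs with Invertible Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of reinforcement learning depends on predicting what one policy will do from records of what another policy did. When the recorded agent reacted to a variable missing from the log, current methods mostly bound the prediction or require instruments, proxies or mediators. This paper studies when the log alone is enough. We consider finitely many actions and an i.i.d. confounder of unknown law, which enters the outcome through an unknown invertible mechanism and may influence behavior with any strength. We prove that the effects of the logged actions are identified *if and only if* the behavior policy makes no state-blind decision, in three settings:

1. Nonparametric mechanisms, for almost every noise density of smoothness $\alpha$. The mechanisms are either real-analytic, or of smoothness $m>1+\alpha$ with positive action probabilities and a local form of the criterion. The threshold $1+\alpha$ cannot be lowered.
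2. Two actions and continuous location–scale mechanisms with action-independent scale on a convex state space, for every light-tailed noise that is not uniform modulo any period.
3. Additive mechanisms with analytic noise and countably valued behavior policies, including deterministic ones.

We also give an estimator that is consistent over compact classes. With finitely many states and a pointwise form of the criterion, it recovers counterfactual outcomes on bounded sets at a polynomial rate.

## 1 Introduction

An agent that learns offline sees states, actions and outcomes logged under a *behavior policy*, and must predict the return of a *target policy*. Suppose the behavior policy responded to an unlogged variable that also moved the outcome. The observed transition frequencies then differ from the effects of the actions.

Zhang and Bareinboim [1] treat this problem for a confounder that is redrawn at every step. They insert Manski's bounds [2] into Bellman's equation and learn the resulting interval with eligibility traces. Their running example is an agent pushed by a wind that only the demonstrator can sense. The interval leaves one feature of that example unused: every outcome, at every state and under every action, is a transformed copy of the same wind. We ask how much this feature reveals.

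Earlier work takes three main routes. (1) Partial identification returns an interval whose width does not vanish with more data [1, 3, 4, 5]. (2) Point identification uses an instrument [6], a mediator [7] or proxies [8]. An instrument is used even for additive Gaussian dynamics [6]. For confounded invertible mechanisms, the closest results require an excluded instrument or a backdoor variable [9, 10]. (3) Econometric methods drop the exclusion restriction by imposing a linear or parametric form on the outcome equation [11, 12, 13].

This paper uses the current state as the instrument. The state is independent of the current confounder, but it may change the mechanism arbitrarily, so there is no exclusion restriction. Throughout, actions are finite, the confounder is i.i.d., and mechanisms are invertible. Our contributions are as follows.

1. We isolate one obstruction to identification, the *state-blind decision*. For generic noise it is the only obstruction, both for analytic mechanisms and, under positive action probabilities, for mechanisms above a sharp smoothness threshold (Thms. 1 and 2, Prop. 1).
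2. We remove genericity for two-action location–scale models under explicit noise conditions, and for additive models with analytic noise and countably valued behavior (Thms. 3 and 4).
3. We prove consistency of an estimator under compactness, continuity and overlap. We prove a polynomial rate for finitely many states under a pointwise criterion (Thms. 5 and 6).

Several ingredients are borrowed. Full independence of an instrument is exploited in [9, 10, 14]. Irregularities of a density or random field serve to undo a smooth deformation in [15, 16]. Weighing a small probability against a covering number is standard in the theory of prevalence [17]. All proofs are in Appendix A.

### 1.1 Preliminaries

For a measure $\nu$, we write $c\nu$ for its product with a function $c$, and $h\nu$ for its image under a map $h$. Translation by $v$ is $\tau_v$. For $m=k+a$ with $k$ an integer and $0<a\le1$, a function is $C^m$ if its derivatives of order $k$ are locally $a$-Hölder. A $C^m$ diffeomorphism, $m>1$, is a $C^m$ bijection of $\mathbb R^d$ with $C^m$ inverse. The norm $\|\nu\|_{BL}$ is the supremum of $\int f\,d\nu$ over $1$-Lipschitz $f$ with $|f|\le1$. A dyadic cube of level $n$ has side $2^{-n}$. Constants $C$ may change from line to line.

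## 2 Challenges of Identification without Instruments

Let the state space $\mathcal S$ be a Borel subset of a Euclidean space, and let the action set $\mathcal X$ be finite.

**Definition 1 (Invertible MDP).** At each step,

$$U_t\sim\nu,\qquad X_t\sim b(\cdot\mid S_t,U_t),\qquad Z_t=g_{S_t,X_t}(U_t).$$

The noise $U_t\in\mathbb R^d$ has a density and is independent of $S_t$ and the past. Each mechanism $g_{s,x}$ is a diffeomorphism. The reward $Y_t$, which is bounded, and the next state $S_{t+1}$ are known functions of $(S_t,X_t,Z_t)$. The learner observes $(S_t,X_t,Z_t)$, and all of $M=(\nu,b,g)$ is unknown.

Unless stated otherwise, $b$ is only measurable, and $g$ is only measurable in $s$. Let $\mu$ be the discounted law of the logged states. We assume it is absolutely continuous with respect to a fixed $\sigma$-finite measure $\mu_0$, such as counting or Lebesgue measure. "Almost every state" refers to $\mu$.

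The behavior policy cuts the noise law into pieces $\nu_{s,x}=b(x\mid s,\cdot)\,\nu$. The observational and interventional laws are

$$P(x,\cdot\mid s)=g_{s,x}\nu_{s,x},\qquad \mathcal T(s,x,\cdot)=g_{s,x}\nu .$$

**Definition 2 (Identifiability).** $M$ is *identified* in a class of mechanisms if every $M'=(\nu',b',g')$ with $g'$ in that class and the same observational law has $\mathcal T'(s,x,\cdot)=\mathcal T(s,x,\cdot)$ for almost every $s$ and every $x$ with $P(x\mid s)>0$.

The competitor's noise density and behavior policy are unrestricted. If $M$ is identified, the ordinary Bellman equation determines the value of every policy whose state–action law is absolutely continuous with respect to the logged one.

**Lemma 1 (Reassembly).** *If $M'$ has the same observational law as $M$, then $h_{s,x}=(g'_{s,x})^{-1}\circ g_{s,x}$ satisfies*

$$\sum_x h_{s,x}\nu_{s,x}=\nu'\quad\text{for almost every }s. \tag{1}$$

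*Conversely, every measurable family of diffeomorphisms satisfying (1) defines such a model, with $g'_{s,x}=g_{s,x}\circ h_{s,x}^{-1}$.*

The learner thus sees displaced pieces, and must move them so that they form the same whole at every state.

**Example 1 (Windy Corridor).** For intuition, take a discrete wind $U\in\{-1,0,1\}$ with probabilities $(0.1,0.6,0.3)$. Let $Z=f(S,X)+U$ with $f$ unknown. At one state the demonstrator takes action 1 when $U\ge0$, so the pieces are $(0.1)$ and $(0.6,0.3)$. At another it does so when $U=1$, and the pieces are $(0.1,0.6)$ and $(0.3)$. Up to translation, the only histogram obtainable by sliding both pairs is $(0.1,0.6,0.3)$. Hence every transition law is determined. Manski's bounds leave $90\%$ of the mass free for action 0 at the first state.

The argument fails if all states make the same cut.

**Definition 3 (State-Blind Decision).** The policy $b$ makes a *state-blind decision on* an open set $B\subseteq\mathbb R^d$ if there are sets $A_s\subseteq\mathcal X$, measurable in $s$, and a function $\beta$ with $0<\int_B\beta\,d\nu<\nu(B)$, such that for almost every $s$,

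$$\sum_{x\in A_s}b(x\mid s,u)=\beta(u)\quad\text{for }\nu\text{-almost every }u\in B. \tag{2}$$

The decision is *global* if $B=\mathbb R^d$ and *local* if $B$ is a ball.

A global decision forces $P(X\in A_s\mid s)$ to be a constant in $(0,1)$. Observed propensities can therefore rule it out. With two actions, it suffices that $P(X=1\mid s)$ is not confined to a pair of values $\{p,1-p\}$.

**Theorem 1.** *A global state-blind decision prevents identification in every class closed under replacing individual $g_{s,x}$ by $g_{s,x}\circ\tau_v$. A local one prevents identification among $C^m$ diffeomorphisms.*

### 2.1 Point Causal Identification in MDPs

We first define "almost every noise density". Fix any everywhere positive density $\rho_0$, any $\alpha>0$, and any $0<\eta\le(1-2^{-\alpha})/2$. Fix a nonzero $w\in C_c^\infty((0,1)^d)$ with $0\le w\le1$, and let $w_Q$ be its copy translated and dilated onto the dyadic cube $Q$. Let $\nu_\theta$ have density proportional to

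$$\rho=\rho_0\Big(1+\eta\sum_{n\ge0}2^{-\alpha n}\sum_{Q\text{ of level }n}\theta_Qw_Q\Big), \tag{3}$$

where the $\theta_Q$ are independent and uniform on $[-1,1]$. The perturbation can be arbitrarily small. If $\rho_0$ is smooth, then $\rho$ is $C^{a}$ for every $a<\alpha$.

Call a bounded function *regular* if, for some $m'>\alpha$, it is $C^{m'}$ outside a closed null set. Call $b$ regular if every $b(x\mid s,\cdot)$ is. Examples are softmax policies with smooth scores and deterministic policies whose decision regions have null boundaries.

**Theorem 2 (Identification from the State Alone).** *Fix a behavior policy $b$. For almost every $\theta$, the following hold for all mechanisms $g$ in the stated class, with $M=(\nu_\theta,b,g)$.*

*(a) Among real-analytic diffeomorphisms, $M$ is identified if and only if $b$ makes no global state-blind decision.*

*(b) Among $C^m$ diffeomorphisms with $m>1+\alpha$, if $b>0$, then $M$ is identified if and only if $b$ makes no local state-blind decision.*

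*One null set of $\theta$ serves for all regular $b$ simultaneously.*

Part (a) covers demonstrators that act deterministically on the confounder. The last sentence lets a regular demonstrator be tuned to the noise law.

The proof gives more than Def. 2 asks. Every competitor satisfies $g'_{s,x}=g_{s,x}\circ h^{-1}$ on logged pairs, for a single map $h$. So the confounder is recovered from each transition up to one relabeling. Counterfactual outcomes are then identified, and so is whether the log was confounded at all.

**Proposition 1 (Sharp Threshold).** *Let $1<m<1+\alpha$ and let $\mathcal S$ be finite. Suppose $\rho_0$ and $b$ are positive and $C^\infty$ in $u$. For every $\theta$ and all $C^m$ mechanisms, an unconfounded model with $C^m$ mechanisms produces the same data. Hence $M$ is not identified if $b$ depends on $u$ at some logged state.*

### 2.2 Identification without Genericity

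Thm. 2 says nothing about a specified noise law, such as a Gaussian. For two standard classes, explicit conditions replace genericity. The learner still does not know the noise law.

The *location–scale class* consists of mechanisms $g_{s,x}(u)=f(s,x)+\sigma(s)u$, where $\sigma(s)$ is a positive diagonal matrix and $f,\sigma$ are continuous in $s$.

**Theorem 3 (Two Actions).** *Let $\mathcal X=\{0,1\}$, let $\mathcal S$ be convex, and let $\mu$ have full support. Suppose each coordinate $V$ of $U$ satisfies:*

*(i) $\int_1^\infty t^{-2}\log\Pr(V>t)\,dt=-\infty$, or the same holds for $-V$;*

*(ii) $V \bmod \ell$ is not uniform for any $\ell>0$.*

*Then $M$ is identified in the location–scale class if and only if $b(1\mid s,u)$ is not almost everywhere equal to a function $\beta(u)$ with $0<\int\beta\,d\nu<1$.*

Any exponential moment gives (i), and a characteristic function without real zeros gives (ii). So for Gaussian, Laplace or logistic noise, *any* dependence of the behavior policy on the state suffices.

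**Theorem 4 (Additive Mechanisms).** *Let $\nu$ have a real-analytic density, and let each $b(x\mid s,\cdot)$ take countably many values. Among mechanisms $g_{s,x}(u)=f(s,x)+u$, the model $M$ is identified if and only if $b$ makes no global state-blind decision.*

**Example 2 (Windy Corridor Continued).** Let the wind be Gaussian, which the learner is not told. Let the demonstrator take action 1 when $U>t(s)$. By Thm. 4, the dynamics are identified exactly when $t$ is not almost everywhere constant.

## 3 Off-Policy Evaluation from Recovered Confounders

Lemma 1 suggests choosing mechanisms whose residuals are independent of the state, and then replaying those residuals. The first step is minimum distance from independence [18, 14]. The second follows counterfactual replay [19].

**Algorithm 1 (Causal Replay).** The inputs are $T$ transitions, a class $\mathcal G$ and a target policy $\pi$.

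1. For $g'\in\mathcal G$, compute residuals $U_t'=(g'_{S_t,X_t})^{-1}(Z_t)$. Let $D_T(g')$ be the $BL$ distance between the empirical law of $(S_t,U'_t)$ and the product of its marginals.
2. Choose $\hat g$ minimizing $D_T$ to within $1/T$. Let $\hat\nu$ be the empirical law of its residuals.
3. Return the discounted value $\hat V_\pi$ of $\pi$ in the process with outcomes $\hat g_{s,x}(U)$, $U\sim\hat\nu$.

Step 3 is an on-policy problem, so eligibility traces apply without importance weights.

**Theorem 5 (Consistency).** *Assume the following.*

- *The transitions are stationary and ergodic, $\mathcal S$ is closed, $\mu$ has full support, and $P(x\mid s)>0$ for all $x$ and almost every $s$.*
- *$M$ is identified in $\mathcal G$, and $g\in\mathcal G$.*
- *Members of $\mathcal G$ and their inverses are jointly continuous in the state and the argument. The class is compact under locally uniform convergence of both.*
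- *The policy $\pi$, the reward map and the next-state map are continuous, and the discount factor is less than $1$.*

*Then almost surely $\hat V_\pi(s)\to V_\pi(s)$ for every $s$.*

Although Thm. 2 uses fine features of the noise, its conclusion is stable. Call $h$ *$R$-bounded* if $|h(0)|\le R$ and the Jacobians of $h$ and $h^{-1}$ have $C^{m-1}(\mathbb R^d)$ norm at most $R$.

**Theorem 6 (Polynomial Rate).** *Let $\mathcal S$ be finite with $\mu>0$, and let $m>1+\alpha$. Let $\rho_0$ be continuous with finite third moment. Let $K$ be a closed cube with integer corners on which $b$ is continuous and positive. Suppose that at no $u\in K$ are there nonempty proper sets $A_s$ with $\sum_{x\in A_s}b(x\mid s,u)$ independent of $s$.*

*Then there is $\xi>0$ such that the following holds for almost every $\theta$. If $\mathcal G$ consists of the $R$-bounded mechanisms, $g\in\mathcal G$, and the transitions are i.i.d., then*

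$$\mathbb E\max_{s,x,s',x'}\ \sup_{u\in K}\big|\hat g_{s',x'}\big(\hat g_{s,x}^{-1}(g_{s,x}(u))\big)-g_{s',x'}(u)\big|=O(T^{-\xi}).$$

## 4 Counterexamples

We report no simulations. Instead, three examples show why the hypotheses are needed. In each, $d=1$, the mechanisms are additive, and $\mu$ is uniform on an interval. The propensities exclude a global state-blind decision, yet $M$ is not identified.

**Example 3 (Three Actions).** Let $\nu$ have any continuous positive density, bounded below by $c>0$ on $[0,4]$. For $s\in[1,2]$, let $\nu_{s,1}$ and $\nu_{s,2}$ have density $c$ on $[0,s]$ and $[s,2s]$ respectively. Give action 0 the remainder. The shifts $(0,s,-s)$ swap two pieces, so (1) holds with $\nu'=\nu$.

Thus Thm. 3 fails for three actions, and Thm. 4 fails for general $b$. The null set in Thm. 2(a) also cannot serve all measurable $b$ at once.

**Example 4 (Uniform Noise).** Let $U$ be uniform on $[0,1]$ and $X=\mathbb 1_{U>s}$ for $s\in(0,1)$. The shifts $(1-s,-s)$ satisfy (1) with $\nu'=\nu$. So condition (ii) of Thm. 3 cannot be dropped.

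**Example 5 (Heavy Tails).** Let $\nu$ be any Student law. Its density dominates a multiple of $M_q(u)=(1+|u|)^{-q}$ for some $q>1$. Take a nonzero Schwartz function $k\ge0$ whose Fourier transform has compact support. For small $s>0$, define $k_s$ by

$$\hat k_s(t)=\hat k(t)\,\frac{ist}{e^{ist}-1}.$$

Then $k_s$ is real, and $k_s\to k$ in Schwartz space as $s\to0$. Since $(1+|v|)^{-q}\le M_q(u-v)/M_q(u)\le(1+|v|)^q$, the function $k_s*M_q$ lies between two fixed positive multiples of $M_q$ for small $s$.

For small $s_0$, then small $\varepsilon$, let $\nu_{s,1}$ have density $\varepsilon s^{-1}k_s*M_q$ for $s\in[s_0,2s_0]$. The transform of $\tau_s\nu_{s,1}-\nu_{s,1}$ is $\varepsilon it\,\hat k\hat M_q$, which does not depend on $s$. So the shifts $(0,s)$ satisfy (1) with $\nu'\ne\nu$. No polynomial moment can replace condition (i).

## 5 Conclusion

When one noise law drives all transitions through invertible mechanisms, the state can do the work of an instrument. In the settings of Thms. 2–4, the only obstruction is a decision that ignores the state. The identification proofs use time only through the independence of $U$ and $S$. They therefore also apply to a static treatment with an independent instrument that violates exclusion.

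The bounds of [1] remain the appropriate tool when invertibility is doubtful. Their gridworld has walls and discrete wind, so it is not literally covered here. We leave open the case $m=1+\alpha$, continuous actions, and efficient computation of $\hat g$. The exponent in Thm. 6 is very small, and we do not claim it is optimal.

## A Proofs

We use four published results.

- **(E)** A bounded subset of $C^m$ on a cube in $\mathbb R^d$ has a sup-norm $\varepsilon$-net of log-cardinality $O(\varepsilon^{-d/m})$ [20, Thm. 2.7.1].
- **(T)** If two densities on $\mathbb R^d$ are positive and $C^a$, with $a>0$ not an integer, some $C^{1+a}$ diffeomorphism maps one to the other [21, Cor. 5]. For $d=1$ it is the quantile transform.
- **(L)** Let $\lambda$ be a finite signed measure on $\mathbb R$ with $\int_1^\infty t^{-2}\log|\lambda|((t,\infty))\,dt=-\infty$. If its Fourier transform vanishes on an interval, then $\lambda=0$. This is Levinson's theorem [22, Ch. VII].
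- **(W)** For a law on $\mathbb R^d$ with finite third moment, the empirical law of $T$ independent samples has expected $BL$ error $O(T^{-1/(d+2)})$. This is a weak form of [23, Thm. 1].

### Proof of Lemma 1

Equality of the observational laws means $h_{s,x}\nu_{s,x}=\nu'_{s,x}$. Summing over $x$ gives (1). Conversely, given (1), set $b'(x\mid s,\cdot)=d(h_{s,x}\nu_{s,x})/d\nu'$. ∎

### Proof of Theorem 1

Let $\lambda=\mathbb 1_B\beta\nu$, which is nonzero. In the global case, let $k$ be a nonzero translation. In the local case, let $k$ be a smooth diffeomorphism that is the identity outside $B$ and shrinks a concentric ball of positive $\lambda$-mass into one of smaller mass. In both cases $k\lambda\ne\lambda$.

Set $h_{s,x}=k$ for $x\in A_s$, and $h_{s,x}=\mathrm{id}$ otherwise. Then (1) holds with $\nu'=\nu+k\lambda-\lambda\ne\nu$. Almost every $s$ has an action $x\notin A_s$ with $P(x\mid s)>0$. For that action, $\mathcal T'=g_{s,x}\nu'\ne\mathcal T$. ∎

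### An anti-concentration estimate

Write $\rho$ for the unnormalized density (3), so that $\rho_0/2\le\rho\le3\rho_0/2$. Let $B$ be a dyadic cube. Take finitely many bounded measurable sets $D_j$ disjoint from $B$, maps $k_j:D_j\to\mathbb R^d$, and bounded functions $c,c_j$. Define

$$F_n=\sum_{Q\subseteq B\text{ of level }n}\Big|\int w_Q\,c\rho+\sum_j\int_{D_j}(w_Q\circ k_j)\,c_j\rho\Big|.$$

Bumps of level $n$ are $C2^n$-Lipschitz and have disjoint supports. So moving each $k_j$ by at most $\varepsilon$, and $c,c_j$ by at most $2^n\varepsilon$, changes $F_n$ by at most $C_02^n\varepsilon$. The constant $C_0$ does not depend on $n$, $B$ or $\theta$.

Suppose $N$ of the cubes satisfy

$$\Big|\int w_Q^2\,c\rho_0\Big|\ge\kappa2^{-nd}, \tag{4}$$

and put $t=\eta\kappa N2^{-n(\alpha+d)}/6$. Condition on all coefficients except those of these $N$ cubes. Since each $D_j$ misses $B$, the corresponding terms of $F_n$ have the form $|a_Q\theta_Q+z_Q|$. Here $z_Q$ is fixed and $|a_Q|\ge\eta\kappa2^{-n(\alpha+d)}$.

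Thus $F_n\le t$ confines the $N$ coefficients to an $\ell^1$ ball of radius $N/6$. This has probability at most $(N/6)^N/N!\le2^{-N}$.

Now let each $k_j$ range over a bounded subset of $C^m$ on a cube containing $D_j$. A union bound over the net in (E) gives

$$\Pr\big(\inf\nolimits_k F_n<t/2\big)\le\exp(C\varepsilon^{-d/m})\,2^{-N},\qquad \varepsilon=\frac{t}{2C_02^n}. \tag{5}$$

Say that $\nu$ *separates* bounded functions $(c_1,\dots,c_r)$ if the following implication holds. Suppose $C^m$ diffeomorphisms $h_i$ satisfy $\sum_ih_i(c_i\nu)=0$. Suppose also that, on an open set $O$, the maps indexed by a nonempty set $I$ coincide with each other and differ at every point from all the other maps. Then $\sum_{i\in I}c_i=0$ almost everywhere on $O$.

**Lemma 2.** *Let $m>1+\alpha$. Any fixed tuple is separated by $\nu_\theta$ almost surely. Almost surely, all regular tuples are separated simultaneously.*

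*Proof.* Suppose the implication fails. Put $c=\sum_{i\in I}c_i$, fix one map $h$ indexed by $I$, and put $k_j=h^{-1}\circ h_j$ for $j\notin I$.

For $u\in O$ we have $k_j^{-1}(u)\ne u$. By continuity, there are a dyadic cube $B\subseteq O$ on which $c$ is not almost everywhere zero, and rational cubes $D_j\supseteq k_j^{-1}(B)$ disjoint from $B$. Each $k_j$ has $C^m(D_j)$ norm at most some integer $R$.

For $Q\subseteq B$, integrate $w_Q\circ h^{-1}$ against $\sum_ih_i(c_i\nu)=0$. For $i\in I$, injectivity gives $w_Q\circ h^{-1}\circ h_i=w_Q$. Hence $F_n=0$ for all large $n$.

There are countably many choices of $(I,B,(D_j),R)$, so fix one. Let $Q_n(u)$ be the cube of level $n$ containing $u$. By Lebesgue differentiation, for almost every $u$,

$$2^{nd}\int w_{Q_n(u)}^2\,c\rho_0\to c(u)\rho_0(u)\int w^2 .$$

So for some $\kappa>0$ and all large $n$, (4) holds for $N=\lceil\kappa2^{nd}\rceil$ cubes. Then $\varepsilon\asymp2^{-n(1+\alpha)}$, and the bound (5) is at most

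$$\exp\big(C2^{nd(1+\alpha)/m}-\kappa2^{nd}\log2\big).$$

This tends to zero because $m>1+\alpha$, which proves the first claim.

For regular tuples, choose $B$ around a point $u$ such that $c(u)\neq0$, $c$ is $C^{m'}$ near $u$, and each $c_j$ is $C^{m'}$ near $k_j^{-1}(u)$. The smoothness requirements exclude only a null set, and we may take $m'>\alpha$ rational. After shrinking the cubes and increasing $R$, these functions have $C^{m'}$ norm at most $R$ on their cubes, and $|c|\ge1/R$ on $B$.

Such a $c$ has constant sign on $B$, so the same cubes satisfy (4) for all of them. Add to the union bound a net of mesh $2^n\varepsilon\asymp2^{-n\alpha}$ for $(c,c_j)$. Its log-cardinality is $O(2^{nd\alpha/m'})=o(2^{nd})$, so the bound still tends to zero. ∎

### Proof of Theorem 2

Necessity is Thm. 1. For part (a), fix any $m>1+\alpha$.

Apply Lemma 2 to the tuples $\big(b(x\mid s,\cdot),-b(x\mid s',\cdot)\big)_{x\in\mathcal X}$. The infimum in (5) can be taken over a countable dense set, so the exceptional events in that proof are jointly measurable in $(s,s',\theta)$. By Fubini's theorem, for almost every $\theta$, separation holds for $\mu_0\otimes\mu_0$-almost every pair of states. For regular $b$, it holds for all pairs outside one null set of $\theta$.

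Let $M'$ be a competitor. We can choose $s_0$ such that, for almost every $s$, separation holds for $(s,s_0)$ and

$$\sum_xh_{s,x}\nu_{s,x}-\sum_xh_{s_0,x}\nu_{s_0,x}=0. \tag{6}$$

It suffices to show that $h_{s,x}$ equals one map $h$ on logged pairs. Then $\nu'=h\nu$, and so $g'_{s,x}\nu'=g_{s,x}\nu$.

*(a)* Choose $x_0$ with $P(x_0\mid s_0)>0$. Put $h=h_{s_0,x_0}$ and $A_s=\{x:h_{s,x}=h\}$. Distinct analytic maps agree only on a closed null set. Separation on the complement of these sets gives

$$\sum_{x\in A_s}b(x\mid s,\cdot)=\sum_{x\in A_{s_0}}b(x\mid s_0,\cdot)=:\beta\quad\text{almost everywhere}. \tag{7}$$

We have $\int\beta\,d\nu>0$. As there is no global state-blind decision, $\int\beta\,d\nu=1$. Hence $A_s$ contains every logged action.

*(b)* Call a ball *clean* for a finite family of maps if any two of them either coincide on it or differ at all its points. Every ball contains a clean ball, obtained by shrinking once for each pair.

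Let $B$ be clean for $(h_{s_0,x})_x$, with distinct restrictions $k_1,\dots,k_q$. Fix $s$ as in (6), and consider a sub-ball that is clean for all the maps in (6). There each $h_{s,x}$ must equal some $k_l$. Otherwise separation would make a sum of positive functions vanish.

Such sub-balls are dense in $B$. So the relatively closed, disjoint sets $\{h_{s,x}=k_l\}$ cover $B$. By connectedness, one of them is all of $B$. Thus $B$ is clean for all the maps in (6).

Separation now gives (7) on $B$, with $A_s=\{x:h_{s,x}=k_1\text{ on }B\}$. If $q\ge2$, then $0<\beta<1$ on $B$, which is a local state-blind decision. Hence $q=1$, and all the maps agree on $B$. Since such balls are dense, they agree everywhere. ∎

### Proof of Proposition 1

Choose a non-integer $a\in(m-1,\alpha)$. By (T), some $C^{1+a}$ diffeomorphism $k_{s,x}$ maps $\nu$ to $\nu_{s,x}/P(x\mid s)$. Take $g'_{s,x}=g_{s,x}\circ k_{s,x}$, $\nu'=\nu$ and $b'(x\mid s,u)=P(x\mid s)$.

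This model produces the same data. Its interventional law is $g_{s,x}\nu_{s,x}/P(x\mid s)$, which differs from $g_{s,x}\nu$ unless $b(x\mid s,\cdot)$ is constant. ∎

### Proof of Theorem 3

Necessity follows from the construction in Thm. 1 with $A_s=\{1\}$, which preserves continuity.

For sufficiency, project (1) onto one coordinate, and write $\nu,\nu'$ for the marginals. Then $h_{s,x}(u)=a(s)u+\delta_x(s)$, with continuous coefficients and $a>0$. Put $\ell=\delta_1-\delta_0$ and $p(s)=P(X=1\mid s)$.

Let $\varphi,\chi$ be the characteristic functions of $\nu,\nu'$. By (1), $\nu'$ inherits condition (i). By (L), neither function vanishes on an interval. Both tend to zero at infinity, since both laws have densities.

Where $\ell\neq0$, put $\omega=2\pi/|\ell|$. At multiples of $\omega$, the two actions receive the same phase. So (1) gives

$$\chi(n\omega)=e^{in\omega\delta_0}\varphi(na\omega),\qquad n\ge1. \tag{8}$$

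By continuity and full support, this holds at every $s$ with $\ell(s)\ne0$. Let $O$ be a component of $\{\ell\ne0\}$. It is relatively open and path-connected. We repeatedly use that the dilates $nJ$ of an interval $J\subset(0,\infty)$ eventually overlap and cover a half-line.

*Step 1: $a$ is constant on $O$.* We first show that on any path where $a$ is nonconstant, both $\omega$ and $a\omega$ are nonconstant. If $\omega$ were constant, (8) would make $|\varphi|$ constant on each dilate of an interval. It would then be constant on a half-line, and therefore zero there, which is impossible. If $a\omega$ were constant, the same argument applies to $\chi$.

Suppose $a$ is nonconstant on $O$. Choose paths $\Gamma_1,\Gamma_2$ on which it is nonconstant, with $a\le a_1$ on $\Gamma_1$ and $a\ge a_2>a_1$ on $\Gamma_2$.

Every large $y$ equals $na(s)\omega(s)$ for some $n$ and $s\in\Gamma_1$. The large number $n\omega(s)$ in turn equals $n'\omega(s')$ for some $n'$ and $s'\in\Gamma_2$. By (8), $|\varphi(y)|=|\varphi(y')|$, where $y'=y\,a(s')/a(s)\ge ya_2/a_1$. Iterating gives $\varphi(y)=0$ for all large $y$, a contradiction.

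In Steps 2 and 3, rescale $\nu$ so that $a=1$ on $O$. Condition (ii) says that for every $\omega>0$, some $\varphi(n\omega)$ is nonzero.

*Step 2: suppose $\ell$ is constant on $O$.* Then $O$ is also closed, so $O=\mathcal S$. By (8) and (ii), $e^{in\omega\delta_0}$ is constant for some $n$. Continuity makes $\delta_0$ constant.

*Step 3: suppose $\ell$ is nonconstant on $O$.* The range of $\omega$ contains an open interval $J$ on which $\varphi\ne0$. By (8), $\zeta=\chi/\varphi$ has modulus one on $J$, and

$$\chi(ny)=\zeta(y)^n\varphi(ny)\qquad(y\in J,\ n\ge1).$$

The functions $t\mapsto\zeta(t/n)^n$ on the intervals $nJ$ agree on overlaps, because $\varphi$ is nonzero on a dense set. They define a continuous function $\psi$ of modulus one on a half-line, with $\chi=\psi\varphi$ and $\psi(nt)=\psi(t)^n$.

Write $\psi=e^{i\Psi}$ with $\Psi$ continuous. Then $\Psi(nt)=n\Psi(t)+2\pi j_n$ for integers $j_n$. Computing $\Psi(2nt)$ in two ways gives $j_n=(n-1)j_2$. After adding $2\pi j_2$ to $\Psi$, we have $\Psi(nt)=n\Psi(t)$.

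So $\Psi(t)/t$ takes the same value at any two points with rational ratio. By continuity it is a constant $v$. The transform of $\nu'-\tau_v\nu$ therefore vanishes on a half-line, and (L) gives $\nu'=\tau_v\nu$.

Now (8) and (ii) show that $(\delta_0-v)/\ell$ is rational at every point of $O$, so it is constant. It is an integer where $\omega\in J$, so it is an integer throughout $O$.

For any real random variable $V$ and bounded $\Delta$,

$$\mathbb E\Delta=\int\big(\Pr(V+\Delta>t)-\Pr(V>t)\big)\,dt. \tag{9}$$

Given almost any $s\in O$, the variables $V+\delta_X-v$ and $V$ have the same law. So (9) gives $\delta_0-v+p\ell=0$, and $p$ is an integer. Hence only one action is logged at almost every $s\in O$.

*Step 4: conclusion.* If Step 2 does not occur, then at almost every state all logged actions share one increasing affine map, which sends $\nu$ to $\nu'$. Comparing two quantiles shows that such a map is unique. If this is the case in every coordinate, $M$ is identified.

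Otherwise, some coordinate has constant $a,\delta_0,\delta_1$ with $\ell\ne0$. By (9), $p$ is almost everywhere constant. If $p\in\{0,1\}$, only one action is logged and the preceding argument applies.

If $0<p<1$, Step 3 cannot occur in any coordinate. The full maps $h_{s,x}$ are then constant in $s$, say $h_0$ and $h_1=\tau_z\circ h_0$ with $z\ne0$. Equation (1) in $\mathbb R^d$ becomes

$$(\tau_z-\mathrm{id})\,h_0\nu_{s,1}=\nu'-h_0\nu .$$

The operator $\tau_z-\mathrm{id}$ is injective on finite signed measures. So $\nu_{s,1}$ does not depend on $s$, which is the excluded case. ∎

### Proof of Theorem 4

Necessity is Thm. 1. For sufficiency, all $h_{s,x}$ are translations. Let $\rho$ now denote the analytic density, and choose $s_0$ satisfying (1). Grouping the terms of (6) by their shift $v$ gives

$$\sum_vc_v(y-v)\rho(y-v)=0\quad\text{for almost every }y,$$

where each $c_v$ takes countably many values.

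Partition $\mathbb R^d$ into countably many sets on each of which every $c_v(y-v)$ is a constant $\gamma_v$. On any such set of positive measure, the analytic function $\sum_v\gamma_v\rho(\cdot-v)$ vanishes. It therefore vanishes everywhere.

Taking Fourier transforms gives $\sum_v\gamma_ve^{it\cdot v}=0$ near $t=0$, so all $\gamma_v$ are zero. Hence every $c_v$ vanishes almost everywhere. This gives (7), and we conclude as in Thm. 2(a). ∎

### Proof of Theorem 5

Almost surely, the empirical law of the transitions converges weakly to $P$. Every subsequence has a further subsequence along which $\hat g\to g'\in\mathcal G$. Along it, the empirical law of the states and residuals converges weakly to the law of $(S,U')$, where $U'=(g'_{S,X})^{-1}(Z)$.

Since $D_T(\hat g)\le D_T(g)+1/T\to0$, the variable $U'$ is independent of $S$. Let $\nu'$ be its law. Lemma 1 and identification give $g'_{s,x}\nu'=g_{s,x}\nu$ for almost every $s$. Continuity and full support extend this to every $s$.

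It follows that $\hat g_{s_T,x}\hat\nu\to\mathcal T(s,x,\cdot)$ weakly whenever $s_T\to s$. By induction on the horizon, the fitted finite-horizon values at $s_T$ converge to the true ones at $s$. Discounting makes the remainder uniformly small. The limit does not depend on the subsequence, so the whole sequence converges. ∎

### Proof of Theorem 6

For $g'\in\mathcal G$, the maps $h_{s,x}$ are $R'$-bounded for a fixed $R'$. Let $r$ be the largest distance between two of them at a point of $K$, and put

$$\Delta=\max_{s,s'}\Big\|\sum_xh_{s,x}\nu_{s,x}-\sum_xh_{s',x}\nu_{s',x}\Big\|_{BL}.$$

We show that $r\le C\Delta^{\xi'}$ for a fixed $\xi'>0$. Choose an integer $q$ with $(d+q(1+\alpha))/m<q-1$, and put $p=\lceil d+q(1+\alpha)\rceil+1$.

*Step 1: a uniform lower bound.* For a nonempty proper set $I\subset\mathcal S\times\mathcal X$, put $\beta^I_s=\sum_{x:(s,x)\in I}b(x\mid s,\cdot)$. By positivity and the hypothesis, $\beta_s^I(u)$ is nonconstant in $s$ at every $u\in K$. Compactness gives $\kappa_0>0$ such that every $I$ and every small dyadic cube $B\subseteq K$ admit states $s,s'$ with $c:=\beta^I_s-\beta^I_{s'}\ge\kappa_0$ on $B$.

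Let $B$ have side $\lambda=2^{-l}$, and take $n=ql$. Let the $c_j$ be the remaining functions $b(x\mid s,\cdot)$ and $-b(x\mid s',\cdot)$. Let $D_j=D\setminus B$, where the fixed cube $D$ contains $\tilde h^{-1}(h(K))$ for all $R'$-bounded $h,\tilde h$.

All $N=2^{(q-1)ld}$ cubes satisfy (4) with a fixed $\kappa$, and $\varepsilon\asymp\lambda^{d+q(1+\alpha)}$. By the choice of $q$, the bound (5) is at most $2^{-N/2}$ for large $l$. Sum over $I$ and the $O(2^{ld})$ cubes $B$. By Borel–Cantelli, almost surely, for all small $B$, all $I$, and all maps $k_j$ of the form $h^{-1}\circ\tilde h$,

$$F_n\ge\lambda^{d+q\alpha}/C. \tag{10}$$

Taking integer $R$ makes the null set independent of $R$.

*Step 2: clustering.* On a closed cube of side $\lambda$, call two maps *close* if they differ by at most $\lambda^p$ throughout. Call them *apart* if their images of the cube are disjoint. If two of our maps differ by $t$ at a point, they are apart on a dyadic cube of side comparable to $t$ containing that point.

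Suppose $r$ is small and positive. Start with a cube of side comparable to $r$ on which some pair is apart. Whenever a pair is neither close nor apart, pass to a subcube of side comparable to $\lambda^p$ on which it is apart.

Pairs that are apart stay apart, so the process stops after at most $|\mathcal S\times\mathcal X|^2$ steps. The final cube $B$ has side $r^{C_1}\le\lambda\le r$, where $C_1$ depends only on $p$ and $|\mathcal S\times\mathcal X|$.

Take a map $h$ from a pair that is apart, and let $I$ index the maps not apart from $h$. Then $I$ is nonempty and proper, and its maps are close to $h$.

*Step 3: testing.* For $i\in I$, the map $k_i=h^{-1}\circ h_i$ is within $C\lambda^p$ of the identity on $B$. The supports of the bumps of level $n$ lie at distance at least $\lambda^q/C$ from $\partial B$, and $p>q$.

For $y$ in such a support, apply Brouwer's theorem to $u\mapsto y+u-k_i(u)$ on the ball of radius $C\lambda^p$ around $y$. This shows $y\in k_i(B)$. By injectivity, $w_Q\circ k_i$ vanishes outside $B$. Therefore

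$$\sum_Q|w_Q\circ k_i-w_Q|\le C2^n\lambda^p .$$

For $j\notin I$, the function $w_Q\circ k_j$ vanishes outside $D\setminus B$.

Take the states $s,s'$ from Step 1. Test the difference of their reassembled measures against $\sum_Q\pm w_Q\circ h^{-1}$, with the signs of the terms in $F_n$. This function is bounded by $1$ and is $C2^n$-Lipschitz. Hence $F_n\le C2^n(\Delta+\lambda^p)$.

With (10), this gives $\Delta+\lambda^p\ge\lambda^{p-1}/C$. So $\Delta\ge\lambda^p\ge r^{C_1p}$ for small $r$. For larger $r$, start Step 2 from a fixed small scale, which bounds $\Delta$ below by a constant. Since $r$ is bounded, $r\le C\Delta^{1/(C_1p)}$ in all cases.

*Step 4: sampling.* Let $D_\infty$ be the population version of $D_T$, and let $P_T$ be the empirical law of the transitions. Since $\mathcal S$ is finite and $\mu>0$, we have $\Delta\le CD_\infty(g')$. The inverse mechanisms are uniformly Lipschitz, so

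$$\sup_{\mathcal G}|D_T-D_\infty|\le C\|P_T-P\|_{BL}.$$

As $D_\infty(g)=0$, the estimate $\hat g$ has $\Delta\le C(\|P_T-P\|_{BL}+1/T)$. Applying (W) within each state–action pair gives $\mathbb E\Delta=O(T^{-1/(d+2)})$. The error in the theorem is at most $Cr$, so Jensen's inequality completes the proof. ∎
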